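\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathbb{O}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Lk}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fA}{\mathscr{A}}
\newcommand{\fO}{\mathscr{O}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\omle}{\textsf{OMLE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Why Does Optimistic MLE Learn Weakly Revealing POMDPs?\\ A Short Proof}}
\author{Claude}
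\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a partially observable Markov decision process (POMDP) can take exponentially
many episodes. Liu, Chung, Szepesv\'ari and Jin showed that polynomially many suffice
if the POMDP is \emph{weakly revealing}, using an algorithm called optimistic maximum
likelihood estimation. Their analysis and its later refinements rely on perturbation
bounds for products of observable operators and on specialized eluder arguments.

We give a short, self-contained proof that uses neither. It rests on one observation:
a Bellman residual of the candidate model, with its history frozen, has mean zero in
that model after \emph{every other} history. It is therefore a scalar test that the
candidate has already passed in all earlier episodes. The proof covers the original
algorithms in both the undercomplete and the overcomplete setting, and gives the
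improved rates of later work with explicit constants.
\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment has to act on the history of its
observations. There are exponentially many histories, and in the worst case learning to
act well takes exponentially many episodes \citep{krish}. \citet{liu22} proved that this
does not happen in \emph{weakly revealing} POMDPs, where the law of the next few
observations determines the law of the current state in a stable way. Their algorithm,
\emph{Optimistic Maximum Likelihood Estimation} (\omle), keeps the models of nearly
maximal likelihood and plans in the one with the largest value. Their main theorem gives
it regret of order $\sqrt{k}$ after $k$ episodes, with polynomial dependence on all other
parameters.

The algorithm takes a few lines to state, but its analysis is long. The original proof
rewrites the POMDP in terms of observable operators, bounds how errors propagate through
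their products, recovers the error of each operator from the likelihood, and develops an
$\ell_1$-norm eluder dimension to sum these errors. The most streamlined analysis that we
know, due to \citet{cbm} and \citet{cwxmb}, sharpens these four stages and keeps all of
them. This raises a question:
\begin{center}
\textbf{Can \omle\ be analyzed with just a Bellman equation and an elliptical potential?}
\end{center}

We show that it can. Theorem~\ref{thm:under} implies the main theorem of \citet{liu22},
with the same algorithm, assumption and confidence radius, and with a smaller polynomial.
Theorem~\ref{thm:over} treats overcomplete POMDPs by the same method. Rates of this order
are already known from \citet{cbm} and \citet{cwxmb}; our contribution is the proof. We
invoke no result from the literature on POMDPs or on maximum likelihood.

\subsection{Overview of techniques}

Besides the usual likelihood bound, the proof has three ingredients. The first and the
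third are known tools. The second, which we have not seen elsewhere in this form, lets
them work together.

\begin{itemize}
\item \textbf{Unbiased estimates of values.} In a weakly revealing model, each bounded
function of the state has a bounded unbiased estimate computed from the observation.
Applying this to the value function writes the error in a policy's value as a telescoping
sum of Bellman residuals. Values lie in $[0,H]$, and this fact takes the place of both the
operator representation and the stability bound for operator products.

\item \textbf{Freezing the history.} A residual depends on the whole past. We fix that
past as a parameter and evaluate the residual on the observations of an unrelated
episode. Under the candidate model it still has conditional mean zero, because it has
mean zero from each latent state. Under the true model its conditional mean is linear in
the true belief. One application of Cauchy--Schwarz bounds this linear form by the
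Hellinger distance. We never estimate an operator or compare the beliefs of two models.

\item \textbf{The elliptical potential.} Each error is now a single linear form, rather
than a sum of absolute values of linear forms. The textbook log-determinant argument
therefore replaces the eluder arguments.
\end{itemize}

\subsection{Related works}

\paragraph{Analyses through observable operators.}
\citet{jin20} introduced the single-step revealing condition for exploration and used the
observable operators of \citet{jaeger}. \citet{liu22} introduced \omle\ and the multi-step
condition, and \citet{liu23} extended the $\ell_1$ analysis to predictive state
representations. Closest to this paper are \citet{cbm} and, for regret,
\citet[Appendix~H]{cwxmb}. They verify a stability condition on the operators, decompose
the suboptimality into operator errors, bound the squared errors by Hellinger distances,
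and apply a generalized $\ell_2$ eluder lemma. From them we take the idea of keeping the
Hellinger distance so that a quadratic potential can be used. Related operator arguments
treat posterior sampling \citep{zhong}, exploration bonuses \citep{huang} and off-policy
evaluation \citep{zj}. Several of these works cover larger model classes than we do.

\paragraph{Link functions.}
Unbiased estimates of latent values are called value link functions by \citet{uehara},
after the bridge functions of causal inference. \citet{uehara} use their Bellman residuals
to learn policies with bounded memory, at a cost exponential in the memory length.
\citet{cai} construct such functions for full-memory policies, to analyze a different
algorithm that explores with forced actions. Our Step~1 is this construction; it is also
the adjoint of the telescoping of operator products. Step~2 is what removes the cost of
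memory for \omle.

\paragraph{Standard tools.}
Measuring the misfit of a model by test functions is the idea behind the witness rank of
\citet{sun}. Lemma~\ref{lem:test} is a conditional form of a familiar Hellinger change of
measure \citep[see, e.g.,][]{foster}. Lemma~\ref{lem:pot} is the elliptical potential
argument \citep[see, e.g.,][]{ls}. Proposition~\ref{prop:mle} is the classical likelihood
bound \citep{geer,zhang}, with the upward rounding of \citet{liu22}. We prove all three.

\section{Preliminaries}

We use the setting of \citet{liu22}. There are $S$ states, a set $\fA$ of $A$ actions, a
set $\fO$ of $O$ observations, and a horizon $H$. A model $\theta=(\T,\O,\mu_1)$ starts
from $s_1\sim\mu_1$. At step $h$ it emits $o_h\sim\O_h(\cdot\mid s_h)$, receives an action
$a_h$ and, if $h<H$, moves to $s_{h+1}\sim\T_{h,a_h}(\cdot\mid s_h)$. Let $\Theta$ be the
set of all models and $\theta^\star$ the true one. A history of length $h$ is
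$\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and a policy $\pi$ draws
$a_h\sim\pi_h(\cdot\mid\tau_{h-1},o_h)$. The total reward is
$R=\sum_{h=1}^H r_h(o_h)$, where the functions $r_h:\fO\to[0,1]$ are known.

\paragraph{Learning objective.}
Write $\P^\pi_\theta$ for the law of $\tau_H$, $\E^\pi_\theta$ for expectation, and
$V^\pi_\theta=\E^\pi_\theta[R]$. We abbreviate $\theta^\star$ to $\star$ in indices and
put $V^\star=\max_\pi V^\pi_\star$. A learner that plays $\pi^1,\pi^2,\dots$ has
\[
\mathrm{Regret}(k)=\sum_{t=1}^k\big(V^\star-V^{\pi^t}_\star\big).
\]

\paragraph{Notation.}
For a history $\tau$ of length $h-1$ and a state $s$, the expectation
$\E^\pi_\theta[\,\cdot\mid\tau,s]$ refers to the process started at step $h$ from
$s_h=s$, with $\tau$ as the agent's past. It is defined for every pair $(\tau,s)$,
reachable or not. By the Markov property, conditioning on $\tau_{h-1}=\tau$ gives a
mixture of these processes, weighted by the posterior of $s_h$. We write $b_\tau$ for this
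posterior in the \emph{true} model, and take it to be any distribution if $\tau$ is
unreachable. The squared Hellinger distance to the true model is
\[
D(\theta,\pi)=\sum_{\tau_H}\Big(\sqrt{\P^\pi_\theta(\tau_H)}-\sqrt{\P^\pi_\star(\tau_H)}\Big)^2\in[0,2].
\]
Finally, $[n]=\{1,\dots,n\}$, $\sigma_S$ is the $S$-th largest singular value, and
$\dagger$ is the Moore--Penrose inverse.

\section{Weakly Revealing POMDPs}

We recall the two conditions of \citet{liu22}. The first views $\O_h$ as an $O\times S$
matrix and forces $S\le O$, which is called the undercomplete setting.

\begin{assumption}[$\alpha$-weakly revealing]\label{asp:under}
$\sigma_S(\O_h)\ge\alpha>0$ for all $h\in[H]$.
\end{assumption}

To allow $S>O$, fix $m\in[H]$ and consider the window
$y_h=(o_h,a_h,\dots,a_{h+m-2},o_{h+m-1})$. Let $[\M_h]_{y,s}$ be the probability of seeing
the observations in $y$ when the actions in $y$ are played from $s_h=s$.

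\begin{assumption}[$m$-step $\alpha$-weakly revealing]\label{asp:over}
$\sigma_S(\M_h)\ge\alpha>0$ for all $h\in[H-m+1]$.
\end{assumption}

A column of $\M_h$ has entries in $[0,1]$ that sum to $A^{m-1}$. Hence
$\alpha^2\le A^{m-1}$ under Assumption~\ref{asp:over}, and $\alpha\le1$ under
Assumption~\ref{asp:under}.

\section{Main Results}

Fix a number of iterations $K$ and a failure probability $\delta\in(0,1]$, and set
\[
\beta_0=2H(S^2A+SO)\log\big(2(S+O)H^3K^2\big)+2\log(1/\delta)+2 .
\]

\subsection{Undercomplete setting}

\paragraph{Algorithm description}
Let $\cB^1$ be the set of models satisfying Assumption~\ref{asp:under}. Given a radius
$\beta$, iteration $k\in[K]$ of \omle\ does the following.
\begin{enumerate}
\item Choose $(\theta^k,\pi^k)$ to maximize $V^\pi_\theta$ over $\theta\in\cB^k$ and all
policies $\pi$.
\item Play $\pi^k$ for one episode, and record the policy and the trajectory.
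\item With $\ell(\theta)=\sum\log\P^\pi_\theta(\tau)$, summed over all recorded pairs
$(\pi,\tau)$, set
\[
\cB^{k+1}=\Big\{\theta\in\cB^1:\ \ell(\theta)\ge\max_{\theta'\in\Theta}\ell(\theta')-\beta\Big\}.
\]
\end{enumerate}

\paragraph{Theoretical guarantees}
The main theorem is the following regret bound.

\begin{theorem}[Regret of \omle]\label{thm:under}
Let $\theta^\star$ satisfy Assumption~\ref{asp:under} and let $\beta\ge\beta_0$. With
probability at least $1-\delta$,
\[
\mathrm{Regret}(k)\le\frac{8H^2S}{\alpha}\sqrt{AO\,\beta\,k\log(1+kO)}
\qquad\text{for all }k\in[K].
\]
\end{theorem}

Theorem~4 of \citet{liu22} takes
$\beta=c\,\big(H(S^2A+SO)\log(SAOHK)+\log(K/\delta)\big)$ for an absolute constant $c$.
This is at least $\beta_0$ for $c=12$, except when $SAOHK=1$, where the regret is zero.
With this radius our bound is
$\tilde{\mathcal O}\big(S\sqrt{AO}\,\alpha^{-1}H^{5/2}\sqrt{k(S^2A+SO)}\big)$. As
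$\alpha\le1$, it implies their theorem and also the explicit rate
$\tilde{\mathcal O}\big(S^2AO\,\alpha^{-2}\poly(H)\sqrt{k(S^2A+SO)}\big)$ in their
Appendix~E.

\subsection{Overcomplete setting}

\paragraph{Algorithm description}
Let $\pi[j]$ be the policy that follows $\pi$ for $j$ steps and then acts uniformly at
random. Multi-step \omle\ makes two changes. It defines $\cB^1$ by
Assumption~\ref{asp:over}, and in item~2 it plays and records one episode of each of
$\pi^k[0],\dots,\pi^k[H-m]$.

\paragraph{Theoretical guarantees}
Here the bound concerns the policies $\pi^t$ that the algorithm selects.

\begin{theorem}[Total suboptimality of multi-step \omle]\label{thm:over}
Let $\theta^\star$ satisfy Assumption~\ref{asp:over} and let $\beta\ge\beta_0$. With
probability at least $1-\delta$,
\[
\sum_{t=1}^k\big(V^\star-V^{\pi^t}_\star\big)\le
10H^{3/2}\max\Big\{1,\frac{\sqrt S}{\alpha}\Big\}\sqrt{SA^m\beta\,k\log(1+k)}
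\qquad\text{for all }k\in[K].
\]
\end{theorem}

Since $\alpha^2\le A^{m-1}$, we have
$\max\{1,\sqrt S/\alpha\}\sqrt{SA^m}\le SA^{3m/2-1}\alpha^{-2}$. This is at most the
corresponding factor $S^2A^{3m-2}\alpha^{-2}$ of
\citet[Theorem~7 and Appendix~F]{liu22}.\footnote{The radius in their Theorem~7 is printed
with $\log(SAOH)$ where their Theorem~4 has $\log(SAOHK)$. The likelihood bounds used in
its proof (their Appendix~A) have the number of episodes inside this logarithm. We
therefore read the missing $K$ as a misprint, and make no claim for the smaller radius.}
Dividing either of our bounds by $k=K$ gives their sample complexity corollaries: the
uniform mixture of $\pi^1,\dots,\pi^K$ is $\varepsilon$-optimal for some
$K=\tilde{\mathcal O}\big(\poly(S,A^m,O,H,\alpha^{-1})/\varepsilon^2\big)$.

\section{Proof for Undercomplete POMDPs}\label{sec:proof}

We now prove Theorem~\ref{thm:under}. The data enter only through the following standard
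fact, proved in Appendix~\ref{app:mle}.

\begin{proposition}\label{prop:mle}
Run either algorithm with $\theta^\star\in\cB^1$ and $\beta\ge\beta_0$. With probability
at least $1-\delta$, for all $t\in[K]$,
\[
\theta^\star\in\cB^t\qquad\text{and}\qquad\sum_{\pi}D(\theta^t,\pi)\le3\beta,
\]
where the sum has one term for each episode played in iterations $1,\dots,t$.
\end{proposition}

On this event optimism gives $V^\star\le V^{\pi^t}_{\theta^t}$, so it suffices to bound
$\sum_t\big(V^{\pi^t}_{\theta^t}-V^{\pi^t}_\star\big)$. In Steps~1 and~2 we fix a model
$\theta=(\T,\O,\mu_1)\in\cB^1$ and a policy $\pi$. Put $B=H\sqrt S/\alpha\ge H$.

\subsection{Step 1: write the value error as a sum of residuals}

Let $\Lk_h=(\O_h^\top)^\dagger$. By Assumption~\ref{asp:under}, $\O_h^\top\Lk_h=I$ and
$\|\Lk_hv\|_2\le\|v\|_2/\alpha$. Thus, for every $v\in[0,H]^S$,
\begin{equation}\label{eq:link}
\E_\theta\big[(\Lk_hv)(o_h)\mid s_h=s\big]=v(s)
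\qquad\text{and}\qquad\|\Lk_hv\|_\infty\le B .
\end{equation}
For a history $\tau$ of length $h-1$, let $v_\tau(s)=\E^\pi_\theta[R\mid\tau,s]\in[0,H]$.
This value includes the rewards already collected in $\tau$. Define $g_\tau=\Lk_hv_\tau$
if $h<H$. If $h=H$, let $g_\tau(o)$ be the total reward of $(\tau,o)$. In both cases
\begin{equation}\label{eq:g}
\E_\theta\big[g_\tau(o_h)\mid s_h=s\big]=v_\tau(s)
\qquad\text{and}\qquad\|g_\tau\|_\infty\le B .
\end{equation}
Define the residuals
\[
\xi_0=V^\pi_\theta-g_\emptyset(o_1),\qquad
\xi_h=g_{\tau_{h-1}}(o_h)-g_{\tau_h}(o_{h+1})\quad(1\le h<H).
\]
They sum to $V^\pi_\theta-R$ on every trajectory, so
\begin{equation}\label{eq:tele}
V^\pi_\theta-V^\pi_\star=\sum_{h=0}^{H-1}\E^\pi_\star[\xi_h].
\end{equation}

\subsection{Step 2: test each residual on other episodes}

A statistic that is conditionally centered under one law is nearly so under any law that
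is close in Hellinger distance.

\begin{lemma}\label{lem:test}
Let $P$ and $Q$ be laws of a pair $(z,y)$ on a finite set. Suppose that $f(z,y)$
satisfies $\E_Q[f\mid z]=0$, $\E_Q[f^2\mid z]\le C^2$ and $\E_P[f^2\mid z]\le C^2$
wherever these are defined. Then
\[
\E_P\big[(\E_P[f\mid z])^2\big]\le4C^2\sum_{z,y}\Big(\sqrt{P(z,y)}-\sqrt{Q(z,y)}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Fix $z$ with $P(z)>0$. Consider the vectors $p=\sqrt{P(z,\cdot)}$ and
$q=\sqrt{Q(z,\cdot)}$, and let $u$ be the orthogonal projection of $p$ onto the span of
$q$. Then $\|u\|_2\le\|p\|_2$ and $\|p-u\|_2\le\|p-q\|_2$. As $u$ is a multiple of $q$, we
have $\sum_yu^2f=0$ and $\|uf\|_2\le C\|u\|_2$, with products taken entrywise. Hence
\[
P(z)\,\big|\E_P[f\mid z]\big|=\big|\ip{p-u}{(p+u)f}\big|\le\|p-q\|_2\cdot2C\|p\|_2 .
\]
Square, divide by $P(z)=\|p\|_2^2$, and sum over $z$.
\end{proof}

For a policy $\pi'$ and $1\le h<H$, define a feature vector, as a function of the random
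history $\tau_{h-1}$, by
\[
x_h^{\pi'}=\big(b_{\tau_{h-1}}(s)\,\pi'_h(a\mid\tau_{h-1},o)\big)_{s,o,a}\in\R^{SOA}.
\]
It does not depend on $\theta$, and $\|x_h^{\pi'}\|_2^2\le O$. The next lemma is the core
of the proof.

\begin{lemma}\label{lem:key}
For each $1\le h<H$ and each history $\tau$ of length $h-1$, there is a vector
$w_\tau\in\R^{SOA}$ with $\|w_\tau\|_\infty\le2B$, such that
\begin{align}
\E^\pi_\star[\xi_h]&=\E^\pi_\star\big[\ip{w_{\tau_{h-1}}}{x_h^\pi}\big],\label{eq:on}\\
\E^{\pi'}_\star\big[\ip{w_\tau}{x_h^{\pi'}}^2\big]&\le16B^2D(\theta,\pi')
\qquad\text{for every fixed $\tau$ and every policy $\pi'$.}\label{eq:off}
\end{align}
\end{lemma}

\begin{proof}
Freeze $\tau$. For a pair $(o,a)$, and for a rule $\rho(a\mid o)$ that chooses an action
from an observation, set
\[
q_{o,a}(s)=\O_h(o\mid s)\sum_{s'}\T_{h,a}(s'\mid s)\,v_{(\tau,o,a)}(s'),\qquad
q_\rho=\sum_{o,a}\rho(a\mid o)\,q_{o,a}.
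\]
These vectors lie in $[0,H]^S$, so the statistic
\[
f_\rho=(\Lk_hq_\rho)(o_h)-g_{(\tau,o_h,a_h)}(o_{h+1})
\]
satisfies $|f_\rho|\le2B$. Suppose that $s_h=s$ and $a_h\sim\rho(\cdot\mid o_h)$. In the
model $\theta$, both terms of $f_\rho$ have mean $q_\rho(s)$ by \eqref{eq:link} and
\eqref{eq:g}, so $f_\rho$ has mean zero. In the true model, $f_\rho$ has mean
$\sum_{o,a}\rho(a\mid o)\,w_\tau(s,o,a)$, where we define
\[
w_\tau(s,o,a)=\E_\star\big[(\Lk_hq_{o,a})(o_h)\mid s_h=s\big]
-\O^\star_h(o\mid s)\,\E_\star\big[g_{(\tau,o,a)}(o_{h+1})\mid s_h=s,\,a_h=a\big].
\]
This vector does not depend on $\rho$, and its entries lie in $[-2B,2B]$.

Now run any policy $\pi'$, and let $\rho=\pi'_h(\cdot\mid\tau_{h-1},\cdot)$ be the rule
that it uses at step $h$. The actual history $\tau_{h-1}$ need not equal $\tau$. Then
$f_\rho$ is a function of the trajectory, and averaging over $s_h$ in each model gives
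\[
\E^{\pi'}_\theta[f_\rho\mid\tau_{h-1}]=0,\qquad
\E^{\pi'}_\star[f_\rho\mid\tau_{h-1}]=\ip{w_\tau}{x_h^{\pi'}} .
\]
Lemma~\ref{lem:test} with $z=\tau_{h-1}$ and $C=2B$ yields \eqref{eq:off}. If $\pi'=\pi$
and $\tau_{h-1}=\tau$, the Bellman equation reads $q_\rho=v_\tau$, and so $f_\rho=\xi_h$.
Averaging the second identity above over $\tau$ then yields \eqref{eq:on}.
\end{proof}

The same conclusions hold for $h=0$ in dimension one, with $x_0^{\pi'}=1$ and
$w=\E_\star[\xi_0]$. Indeed, $\xi_0$ depends only on $o_1$, is bounded by $2B$, and has
mean zero in $\theta$, so Lemma~\ref{lem:test} applies with a constant $z$.

\subsection{Step 3: sum over episodes with the elliptical potential}

\begin{lemma}\label{lem:pot}
For $t\in[k]$, let $(w_t,x_t)$ be a pair of possibly dependent random vectors in $\R^d$
that take finitely many values, with $\|x_t\|_2^2\le\kappa$. Suppose that each fixed
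vector $w$ in the range of $w_t$ satisfies
$\|w\|_\infty^2+\sum_{i\le t}\E[\ip{w}{x_i}^2]\le\gamma_t$. Then
\[
\sum_{t=1}^k\E[\ip{w_t}{x_t}]\le\Big(d\log(1+k\kappa)\sum_{t=1}^k\gamma_t\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda_t=I/d+\sum_{i\le t}\E[x_ix_i^\top]$. The hypothesis gives
$w_t^\top\Lambda_tw_t\le\gamma_t$, so
$\ip{w_t}{x_t}^2\le\gamma_t\,x_t^\top\Lambda_t^{-1}x_t$. By the concavity of $\log\det$,
\[
e_t:=\E\big[x_t^\top\Lambda_t^{-1}x_t\big]
=\tr\big(\Lambda_t^{-1}(\Lambda_t-\Lambda_{t-1})\big)
\le\log\det\Lambda_t-\log\det\Lambda_{t-1}.
\]
Thus $\sum_te_t\le\log\det(d\Lambda_k)\le d\log\tr\Lambda_k\le d\log(1+k\kappa)$, using
the AM--GM inequality. Finally, $\E[\ip{w_t}{x_t}]\le\sqrt{\gamma_te_t}$, and
Cauchy--Schwarz over $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
Fix a run of the algorithm in the event of Proposition~\ref{prop:mle}. The pairs
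$(\theta^t,\pi^t)$ are now constants, and all expectations refer to fresh episodes. Fix
$k\in[K]$ and $0\le h<H$. For $t\in[k]$, apply Steps~1 and~2 to $(\theta^t,\pi^t)$, and
let $(w_t,x_t)=(w_{\tau_{h-1}},x_h^{\pi^t})$ with the trajectory drawn from
$\P^{\pi^t}_\star$. For $h=0$, use the scalar pair given after Lemma~\ref{lem:key}. By
\eqref{eq:off}, Proposition~\ref{prop:mle} and $\beta\ge2$, each value $w$ of $w_t$
satisfies
\[
\|w\|_\infty^2+\sum_{i\le t}\E[\ip{w}{x_i}^2]
\le4B^2+16B^2\sum_{i\le t}D(\theta^t,\pi^i)\le50B^2\beta .
\]
Apply Lemma~\ref{lem:pot} with $d\le SOA$ and $\kappa=O$, and add up the $H$ resulting
bounds. By optimism, \eqref{eq:tele} and \eqref{eq:on},
\[
\mathrm{Regret}(k)\le\sum_{t=1}^k\big(V^{\pi^t}_{\theta^t}-V^{\pi^t}_\star\big)
\le H\sqrt{SOA\log(1+kO)\cdot50B^2\beta k}.
\]
Substituting $B=H\sqrt S/\alpha$ completes the proof.
\end{proof}

\section{Conclusion}

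The guarantees of \omle\ follow from a Bellman equation, a Hellinger inequality and the
elliptical potential. The revealing condition serves only to provide bounded unbiased
estimates of values. Long histories cost nothing, because a history merely selects a
test, and a model that is close in Hellinger distance passes all such tests at once. The
argument is purely statistical and does not address the computational cost of \omle.

\appendix

\section{Maximum Likelihood Estimation}\label{app:mle}

\begin{proof}[Proof of Proposition~\ref{prop:mle}]
Either algorithm plays at most $N=KH$ episodes. List them as
$(\pi^{(i)},\tau^{(i)})$; each policy is chosen before its trajectory is drawn. Put
$J=2H(S+O)N^2$ and $d_\Theta=H(S^2A+SO)$, so that
$\beta_0=2\log(J^{d_\Theta}/\delta)+2$. A model has at most $d_\Theta$ entries.

Given $\theta\in\Theta$, round each entry up to the grid $\{1/J,2/J,\dots,1\}$. The
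probability $\P^\pi_\theta(\tau)$ is a sum, over state sequences, of products of model
entries and action probabilities. Let $\bar\P^\pi_\theta(\tau)$ be the same expression in
the rounded entries. Then $\bar\P^\pi_\theta\ge\P^\pi_\theta$, and summing out the
variables from last to first gives
\[
\sum_\tau\bar\P^\pi_\theta(\tau)\le(1+S/J)^H(1+O/J)^H\le e^{1/(2N^2)}\le1+N^{-2}.
\]
By $\sqrt{a+b}\le\sqrt a+\sqrt b$ and Cauchy--Schwarz,
\[
0<Z_\theta(\pi):=\sum_\tau\sqrt{\bar\P^\pi_\theta\,\P^\pi_\star}
\le\sum_\tau\sqrt{\P^\pi_\theta\,\P^\pi_\star}
+\sum_\tau\sqrt{(\bar\P^\pi_\theta-\P^\pi_\theta)\,\P^\pi_\star}
\le1-\frac{D(\theta,\pi)}2+\frac1N .
\]
The products
\[
\prod_{i\le j}\frac{1}{Z_\theta(\pi^{(i)})}
\sqrt{\frac{\bar\P^{\pi^{(i)}}_\theta(\tau^{(i)})}{\P^{\pi^{(i)}}_\star(\tau^{(i)})}},
\qquad j=0,1,2,\dots,
\]
form a nonnegative martingale of mean one, which depends on $\theta$ only through its
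rounding. By the maximal inequality, such a martingale ever exceeds $\lambda$ with
probability at most $1/\lambda$. There are at most $J^{d_\Theta}$ roundings, so with
probability at least $1-\delta$ all these martingales remain at most
$J^{d_\Theta}/\delta$. Take logarithms and use $\log Z\le Z-1$ and
$\bar\P^\pi_\theta\ge\P^\pi_\theta$. With $\ell_j$ the log-likelihood of the first $j$
episodes, we obtain
\[
\ell_j(\theta)-\ell_j(\theta^\star)+\sum_{i\le j}D(\theta,\pi^{(i)})\le\beta_0\le\beta
\qquad\text{for all $\theta\in\Theta$ and all $j$.}
\]
Since $D\ge0$, this shows that $\theta^\star\in\cB^t$ for all $t$. Now let $j$ be the
number of episodes before iteration $t$. As $\theta^t\in\cB^t$, we have
$\ell_j(\theta^t)\ge\ell_j(\theta^\star)-\beta$, and hence
$\sum_{i\le j}D(\theta^t,\pi^{(i)})\le2\beta$. The episodes of iteration $t$ add at most
$2H\le\beta$.
\end{proof}

\section{Proof for Overcomplete POMDPs}\label{app:over}

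We prove Theorem~\ref{thm:over} by the same three steps, with the window $y_h$ in place
of $o_h$. The data now contain uniformly random actions, so a test need not adapt to the
rule $\rho$, and the feature is the belief alone. Put
\[
n=H-m+1,\qquad U=A^{m-1},\qquad B=H\max\{1,\sqrt S/\alpha\},\qquad C=2A^{m/2}B .
\]
Let $\E^\unif_{\theta'}[\,\cdot\mid s_h=s]$ refer to playing uniformly random actions from
$s_h=s$ in a model $\theta'$. Under it, $y_h=y$ has probability
$[\M_h(\theta')]_{y,s}/U$.

\subsection{Step 1: write the value error as a sum of residuals}

Fix $\theta\in\cB^1$ and $\pi$, and define $v_\tau$ as before. For $\tau$ of length
$h-1$, let
\[
g_\tau=U\,\big(\M_h(\theta)^\top\big)^\dagger v_\tau\quad(h<n),\qquad
g_\tau(y)=U\,\pi(y\mid\tau)\,R(\tau,y)\quad(h=n).
\]
In the second case the window ends at $o_H$, and $\pi(y\mid\tau)$ is the product of the
probabilities that $\pi$ gives to the $m-1$ actions in $y$ after $\tau$. In both cases,
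for all $s$ and all $\theta'\in\Theta$,
\begin{equation}\label{eq:g-over}
\E^\unif_\theta\big[g_\tau(y_h)\mid s_h=s\big]=v_\tau(s),\qquad
\E^\unif_{\theta'}\big[g_\tau(y_h)^2\mid s_h=s\big]\le UB^2 .
\end{equation}
For $h<n$, the identity holds because $\M_h(\theta)$ has full column rank. The inequality
holds because each window has probability at most $1/U$ and $\|g_\tau\|_2\le UB$. For
$h=n$, both follow because $y\mapsto[\M_n(\theta')]_{y,s}\,\pi(y\mid\tau)$ is the law of
$y_n$ under $\pi$ from $(\tau,s)$, while $\pi(y\mid\tau)\le1$ and $R\le H$.

Let $G_h=\E_\star^{\pi[h-1]}[g_{\tau_{h-1}}(y_h)]$. The last observation also gives
$G_n=V^\pi_\star$. With $G_0=V^\pi_\theta$, we have
\begin{equation}\label{eq:tele-over}
V^\pi_\theta-V^\pi_\star=\sum_{h=0}^{n-1}(G_h-G_{h+1}).
\end{equation}

\subsection{Step 2: test each residual on other episodes}

For $1\le h<n$ and a frozen history $\tau$ of length $h-1$, define
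\[
f_\tau=g_\tau(y_h)-A\,\pi_h(a_h\mid\tau,o_h)\,g_{(\tau,o_h,a_h)}(y_{h+1}),\qquad
w_\tau(s)=\E^\unif_\star[f_\tau\mid s_h=s].
\]
The weight $A\,\pi_h(a_h\mid\tau,o_h)$ converts a uniform action into one drawn from
$\pi$. Therefore
\begin{equation}\label{eq:on-over}
G_h-G_{h+1}=\E^{\pi[h-1]}_\star[f_{\tau_{h-1}}]
=\E^\pi_\star\big[\ip{w_{\tau_{h-1}}}{b_{\tau_{h-1}}}\big].
\end{equation}
For the same reason, \eqref{eq:g-over} and the Bellman equation give
$\E^\unif_\theta[f_\tau\mid s_h=s]=0$ for all $s$. The weight has second moment at most
$A$. Conditioning on $(o_h,a_h,s_{h+1})$ and using \eqref{eq:g-over}, we see that the
second term of $f_\tau$ has second moment at most $AUB^2=A^mB^2$, as does the first. So
$f_\tau$ has second moment at most $C^2$ from every state in every model. In particular
$\|w_\tau\|_\infty\le C$. For any policy $\pi'$, Lemma~\ref{lem:test} applied to the
trajectory laws of $\pi'[h-1]$, with $z=\tau_{h-1}$, gives
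\begin{equation}\label{eq:off-over}
\E^{\pi'}_\star\big[\ip{w_\tau}{b_{\tau_{h-1}}}^2\big]\le4C^2D(\theta,\pi'[h-1]).
\end{equation}
For $h=0$, use the statistic $V^\pi_\theta-g_\emptyset(y_1)$. Under uniform actions it
has mean zero in $\theta$, mean $w=G_0-G_1$ in $\theta^\star$, and second moment at most
$C^2$ in both. Hence $|w|\le C$ and, by Lemma~\ref{lem:test},
$w^2\le4C^2D(\theta,\pi'[0])$.

\subsection{Step 3: sum over episodes with the elliptical potential}

Fix a run in the event of Proposition~\ref{prop:mle}, and apply Steps~1 and~2 to each
$(\theta^t,\pi^t)$. For $1\le h<n$, let $(w_t,x_t)=(w_{\tau_{h-1}},b_{\tau_{h-1}})$ under
$\P^{\pi^t}_\star$. For $h=0$, let $(w_t,x_t)=(G_0-G_1,1)$. By \eqref{eq:off-over} and its
analogue for $h=0$, Lemma~\ref{lem:pot} applies with $d\le S$, $\kappa=1$ and
\[
\gamma_{t,h}=C^2\Big(1+4\sum_{i\le t}D\big(\theta^t,\pi^i[\max\{h-1,0\}]\big)\Big).
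\]
As $h$ ranges over $0,\dots,n-1$, each episode appears at most twice. Thus
Proposition~\ref{prop:mle} gives $\sum_h\gamma_{t,h}\le C^2(H+24\beta)\le25C^2\beta$. By
optimism, \eqref{eq:tele-over}, \eqref{eq:on-over} and Cauchy--Schwarz over $h$,
\[
\sum_{t=1}^k\big(V^\star-V^{\pi^t}_\star\big)
\le\sum_{h=0}^{n-1}\Big(S\log(1+k)\sum_{t=1}^k\gamma_{t,h}\Big)^{1/2}
\le5C\sqrt{HS\beta\,k\log(1+k)} .
\]
Substituting the value of $C$ proves Theorem~\ref{thm:over}. \qed

\end{document}
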